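# The Price of a Closed Form: Exponential Lower Bounds for Estimating Conservative Robust Planning Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of estimating the values that arise when exact robust Bellman backups are replaced by conservative closed forms, as in Robust-Power-HOOT. Fix a discount $\gamma$ and a $\chi^2$ radius $\rho$. Consider any conservative backup that uses only the extremes and finitely many smooth averages of the successor values, and whose penalty is at most a constant times their standard deviation. For every $1<\lambda<\gamma\sqrt{1+\rho}$, estimating its $H$-step target to a small fixed accuracy takes $\Omega(\lambda^{2H})$ simulator calls on some single-action MDP with $O(H)$ states. The exact robust value takes polynomially many. The base $\gamma\sqrt{1+\rho}$ is optimal and does not depend on the number of averages. We extend the bound to penalties of higher order. For the three plug-in backups of Robust-Power-HOOT, we determine the minimax error in horizon and budget, up to a logarithm, on finite-state models that are Lipschitz in the action. Above an explicit threshold, an exponential local lower bound holds throughout an open set of MDPs with fixed transition supports.

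## 1 Introduction

A robust planner replaces each expectation in the Bellman equation by a worst case over nearby transition laws. Solving this inner problem at every update is expensive, so it is natural to subtract a closed-form penalty from the nominal mean.

Robust-Power-HOOT (Anonymous, 2027), abbreviated RPH below, does this inside a continuous-action tree search. Its plug-in penalties are multiples of the standard deviation, span, or Lipschitz seminorm of the successor values. Its root estimate converges to the resulting $H$-step target at rate $O(n^{-\zeta})$. The constant is unspecified, and $\zeta\le 2^{-2^H}$, because conditions (G.2) and (G.4) of RPH at least square $1/\zeta$ at every depth. RPH also notes that its operator is not guaranteed to contract, and that its theorem does not need contraction.

This paper asks how far that guarantee can be improved. One could seek a **better estimator** of the same target, a **better penalty** built from more statistics, or a **better bound on typical instances**. We prove a limit on each.

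**Our approach.** A closed form can give negative weight to a good successor. We use this weight to carry two opposite perturbations up the planning horizon, each enlarging the other. To handle arbitrary closed forms, we add a rare background transition. It contributes almost no variance, but it hides everything beyond the first two moments from any finite list of smooth statistics. Conservatism then forces the expansion.

**Scope of the guarantee.** The lower bounds hold for all adaptive estimators. They concern the surrogate target, which is the object of the RPH convergence theorem. They do not cover the constant envelopes that RPH also allows, which subtract the same amount whatever the successor values are.

**Contributions.**

- **A lower bound for general closed forms.** Under Definition 1, errors grow by nearly $\gamma\sqrt{1+\rho}$ per step for penalties of order two, however many statistics are used (Theorem 1). For even order $p$ and $\rho\le1$, the best achievable stability threshold on $1-\gamma$ has order $\rho/p^2$ (Proposition 1).
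- **The minimax error of the RPH targets.** On finite-state Lipschitz models with $m$-dimensional actions, it is $\min\{1,n^{-1/(m+2)}\sum_{j<H}\Lambda^j\}$, up to constants and a logarithm. The factor $\Lambda$ is explicit for each penalty (Theorem 2).
- **Hardness on an open set.** If $\Lambda>1$, any base below $\Lambda$ gives a local lower bound on an open set of MDPs with fixed supports (Theorem 3).

## 2 Related Work

**Exact robust backups.** Rectangular robust Bellman operators are contractions (Iyengar, 2005), and their values have polynomial sample complexity (Yang et al., 2021; Shi et al., 2023). Dam et al. (2025) obtain an $n^{-1/2}$ rate for tree search with exact backups and discrete actions.

**Penalized backups.** Derman et al. (2021) express robustness as regularization and restrict the radius to obtain contraction. Clavier et al. (2022) use a standard-deviation penalty and leave convergence open. Apart from RPH, the closest work is Wang and Zhang (2026). They prove a central limit theorem at rate $n^{-1/2}$ for the mean-minus-standard-deviation operator, assuming $\gamma(1+\sqrt\rho)<1$ in our notation. We know of no earlier lower bound that separates the sample complexity of such targets from that of exact robust values.

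**Moments and monotonicity.** It is classical that preferences based on moments can violate monotonicity (Borch, 1969; Brockett and Kahane, 1992; Maccheroni et al., 2009). Lemma 2 is Chebyshev extrapolation (Hoel and Levine, 1964), and moment matching is a standard lower-bound tool (Wu and Yang, 2019). Proposition 1 adapts the Orlicz premium of Haezendonck and Goovaerts (1982).

**Exponential lower bounds.** Geometric error amplification underlies the lower bound of Wang et al. (2021) for offline learning with linear features. Entropic objectives can also have exponential cost (Essakine and Vernade, 2026). Our instances are tabular, every state can be queried, and the amplification comes from approximating an objective that is itself easy to estimate.

## 3 Problem and Planning Targets

### 3.1 Simulator model

The state space $S$ is finite and $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and have means $r(s,a)$. Put $V_{\max}=1/(1-\gamma)$. A simulator call at $(s,a)$ returns a reward and an independent successor drawn from $P_{s,a}$. An estimator makes at most $n$ adaptively chosen calls, and its *error* is its expected absolute error.

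A *backup* $\mathfrak B$ maps a successor law $P$ and a vector $z\in[0,V_{\max}]^S$ to $[0,V_{\max}]$. From a known baseline $U_0$, define

$$U_{t+1}(s)=\sup_a\{r(s,a)+\gamma\,\mathfrak B(P_{s,a},U_t)\}.\tag{3.1}$$

The target is $U_H(s_0)$. We take $U_0=0$ except in Theorem 1. For a divergence $D$ and radius $\rho>0$, the exact backup is

$$\sigma_\rho(P,z)=\inf\{\mathbb E_{P'}z: D(P'\|P)\le\rho\}.$$

We set the reward radius to zero. A constant reward penalty of at most $1/8$ changes only the constants in the lower bounds of Theorems 2 and 3, since it can be added to all mean rewards in those constructions.

### 3.2 The three plug-in backups

RPH uses $\mathfrak B=[B]_+$, where $B(P,z)$ is $\mathbb E_Pz$ minus the penalty below. With the identity abstraction, $U_H$ is its target $V_0^{\mathrm{ub},\psi}$.

For TV and $W_1$, we assume positive transition probabilities are at least $q_{\min}\in(0,1/2]$. For $W_1$, distinct states are at distance at least $d_{\min}>0$ in a known metric. Our constructions make all these distances equal to $d_{\min}$.

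| Ambiguity | Penalty | $\kappa$ |
|---|---|---|
| $\chi^2$ | $\sqrt\rho\,\mathrm{sd}_P(z)$ | $(\sqrt{1+\rho}-1)/2$ |
| TV | $\rho\,\mathrm{osc}_{\operatorname{supp}P}(z)$ | $[\rho-q_{\min}]_+$ |
| $W_1$ | $\rho\,\mathrm{Lip}_{\operatorname{supp}P}(z)$ | $[\rho/d_{\min}-q_{\min}]_+$ |

Define

$$L=1+2\kappa,\qquad \Lambda=\gamma L,\qquad \Gamma_H=\sum_{j=0}^{H-1}\Lambda^j.$$

**Lemma 1 (One-step weights).** *Each $B(P,\cdot)$ is $L$-Lipschitz in the sup norm. There is an admissible $q\in[0,1/2]$ such that successors with values $x,y$ and probabilities $1-q,q$ (at distance $d_{\min}$ for $W_1$) give*

$$B=x-\omega(y-x),\qquad \omega(u)=\kappa[u]_++(\kappa+2q)[-u]_+.\tag{3.2}$$

### 3.3 General closed forms

For backups that depend only on the law of the successor value $Z=z(S')$, we write $\mathfrak B(Z)$.

**Definition 1 (Closed form of order $p$).** *Let $p\ge2$ be an integer. A backup for $\chi^2$ ambiguity is a closed form of order $p$ if it satisfies the following conditions for all finitely supported $Z\in[0,V_{\max}]$.*

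- **(C1)** *It is conservative: $\mathfrak B(Z)\le\sigma_\rho(Z)$.*
- **(C2)** *For some constant $C_0$, $\mathfrak B(Z)\ge\mathbb EZ-C_0\|Z-\mathbb EZ\|_p$.*
- **(C3)** *It is a function of $\min Z$, $\max Z$ and $\mathbb E\varphi(Z)$, for a fixed map $\varphi:[0,V_{\max}]\to\mathbb R^k$ that is $p$ times differentiable at some $v\in(0,V_{\max})$.*

The outer function in (C3) need not be continuous. The $\chi^2$ backup of RPH has order two. So does every conservative tightening of it that uses finitely many moments, power means or exponential moments, with or without a cap at $\min Z$.

Dropping any one condition admits a 1-Lipschitz backup: respectively the nominal mean, a constant envelope, and the exact backup.

## 4 Hard Instances

### 4.1 Two opposite perturbations

When $y>x$, equation (3.2) reads $B=(1+\kappa)x-\kappa y$. Raising $x$ and lowering $y$ by a small $\delta$ therefore raises $B$ by $L\delta$. A mirror copy lowers it by $L\delta$. Rewards restore the ordering of the successors, so the step can be repeated.

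### 4.2 Hiding the higher moments

A general closed form may recognize a two-point law and treat it exactly. To prevent this, we confuse the law with one that really has a low robust value. Put

$$L_p=\cosh\!\Big(\tfrac1p\operatorname{arccosh}(1+2\rho)\Big).$$

Then $L_2=\sqrt{1+\rho}$. Also $L_p\ge1+2\operatorname{arcsinh}^2(\sqrt\rho)/p^2$, which is at least $1+\rho/p^2$ when $\rho\le1$.

**Lemma 2 (Matched moments).** *There are finitely supported $Y\in[-1,1]$ and $Y'\in[-L_p,1]$ with the same first $p$ moments and $\mathbb P(Y'=-L_p)=1/(1+\rho)$. The variable $Y$ takes $N\le p/2+1$ values.*

Let these values be $y_1,\dots,y_N$, with probabilities $w_1,\dots,w_N$. Write $\langle x\rangle$ for the point mass at $x$. Given $\theta\in(0,1)$ and the uniform law $\mu$ on a finite set $X$, define

$$Q(z)=(1-\theta)\sum_{j=1}^Nw_j\langle v+z_j\rangle+\theta\mu,\qquad b(z)=\mathfrak B(Q(z)).\tag{4.1}$$

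**Lemma 3 (Expansion at every small scale).** *Let $\mathfrak B$ be a closed form of order $p$, let $0<L'<L_p$, and let $\xi>0$. There are $\theta\in(0,1)$, $\delta_0>0$ and $X\subset[0,V_{\max}]$, with $v\in X$ and $|X|\le k+3$, that have the following property. For every $\delta\in(0,\delta_0]$, some $z,z'\in\mathbb R^N$ satisfy*

$$|z_j-z_j'|=\delta\ \text{ for all }j,\qquad b(z)-b(z')\ge L'\delta,$$

*and $\|z\|_\infty$, $\|z'\|_\infty$, $|b(z)-v|$ and $|b(z')-v|$ are all at most $\xi$.*

## 5 Theoretical Analysis

**Proof roadmap.** Each lower bound exhibits two statistically close MDPs with distant targets. Appendix B stacks copies of Lemma 3. Appendix C closes the construction of Section 4.1 into a four-state loop. Appendix D adds a folding step that keeps the amplification from saturating.

**Theorem 1 (Lower bound for general closed forms).** *Let $\mathfrak B$ be a closed form of order $p$, and let $1<\lambda<\gamma L_p$. There is $c=c(\mathfrak B,\gamma,\rho,\lambda)>0$ with the following property. For all $H,n\ge1$, there are two single-action MDPs such that every estimator of $U_H(s_0)$ has error at least*

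$$c\,\min\{1,\lambda^H/\sqrt n\}$$

*on one of them. They have at most $(p+2)H+k+3$ states and share a known kernel and baseline. Their exact robust $H$-step values differ by at most $1/\sqrt n$.*

More statistics can thus reduce $c$, but they do not change the base. To reduce the base one must allow a penalty of higher order, which reacts more strongly to rare outcomes.

**Proposition 1 (The dependence on the order).** *There is an absolute constant $C_1$ such that, for every even $p\ge2$, some closed form of order $p$ is $(1+C_1\rho/p^2)$-Lipschitz in the sup norm. If $\gamma(1+C_1\rho/p^2)<1$, its target on MDPs with finite action set $A$ can be estimated to error $\varepsilon$ with a number of calls that is independent of $H$ and polynomial in $|S|$, $|A|$ and $1/\varepsilon$, for fixed $p,\gamma,\rho$.*

We now return to the backups of Section 3.2. Fix $|S|\ge4$ and $A=[0,1]^m$ with the sup norm, where $m=0$ means a single action. Consider the MDPs for which $a\mapsto r(s,a)$ and $a\mapsto P_{s,a}$ are 1-Lipschitz, the latter in the Hellinger distance $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Let $R(n,H)$ be the minimax error over this class. Put $u_n=(\log(2n)/n)^{1/(m+2)}$ for $m\ge1$, and $u_n=n^{-1/2}$ for $m=0$.

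**Theorem 2 (Minimax error of the plug-in targets).** *For each backup of Section 3.2 and all $H,n\ge1$,*

$$\frac1{32}\min\Big\{\frac1L,\ \Gamma_H\,n^{-1/(m+2)}\Big\}\ \le\ R(n,H)\ \le\ C\min\{1,\ |S|^2\,\Gamma_H\,u_n\},\tag{5.1}$$

*where $C$ depends only on $\gamma,\rho,m,q_{\min},d_{\min}$. The lower bound uses four states and a known kernel. In addition:*

1. *If $n\le(1-\gamma)^2\Gamma_H^{m+2}/50$, every estimator with values in $[0,V_{\max}]$ has absolute bias at least $1/(32L)$ on some MDP in the class.*
2. *For the exact backup, the upper bound holds with $1/(1-\gamma)$ in place of $\Gamma_H$.*

The factor $\Gamma_H$ is bounded for $\Lambda<1$, equals $H$ for $\Lambda=1$, and is exponential for $\Lambda>1$. Item 1 covers the bias criterion used by RPH. The $\chi^2$ upper bound with $m=0$ shows that the base in Theorem 1 cannot exceed $\gamma\sqrt{1+\rho}$ at $p=2$.

The error decomposition of RPH also contains a truncation term of order $\gamma^H$. Balancing it against estimation error gives the best exponent that these two terms allow.

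**Corollary 1 (Truncation plus estimation).** *For fixed $|S|$, up to constants and logarithmic factors,*

$$\inf_{H\ge1}\{\gamma^H+R(n,H)\}\asymp n^{-\zeta^\star},\qquad \zeta^\star=\frac1{m+2}\min\Big\{1,\frac{\log(1/\gamma)}{\log L}\Big\},$$

*where the minimum is $1$ if $L=1$.*

The four-state instance is exactly symmetric. The next theorem shows that hardness does not depend on such fine tuning.

**Theorem 3 (Hardness on an open set).** *Take a backup of Section 3.2 and let $1<\lambda<\Lambda$. There are $c>0$ and a nonempty open set $\mathcal N$ of finite MDPs, within a family having Bernoulli rewards and fixed transition supports, with the following property. For every $\mathcal M\in\mathcal N$ and all $H,n\ge1$, there are a state $s$ and an MDP $\mathcal M'$ such that:*

- *$\mathcal M'$ differs from $\mathcal M$ in one mean reward, by at most $1/\sqrt n$;*
- *every estimator of $U_H(s)$ has error at least $c\min\{1,\lambda^H/\sqrt n\}$ on $\mathcal M$ or on $\mathcal M'$.*

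## 6 Examples

**Parameters used by RPH.** The table evaluates our formulas at $\gamma=0.99$ and at radii from the RPH experiments. The TV rows are limits as $q_{\min}\to0$.

| Backup | $\Lambda$ | $\Lambda^{50}$ | $(m+2)\zeta^\star$ |
|---|---|---|---|
| $\chi^2$, $\rho=0.05$ | 1.014 | 2.0 | 0.41 |
| TV, $\rho=0.1$ | 1.188 | $5.5\times10^3$ | 0.055 |
| TV, $\rho=0.2$ | 1.386 | $1.2\times10^7$ | 0.030 |

At the experimental depth $H=50$, the factor $\Lambda^H$ is small for $\chi^2$ and large for TV. All three rows also satisfy the hypothesis of the next result.

**Proposition 2 (Collapse on two states).** *Take a backup of Section 3.2 with $\gamma(1+\kappa)\ge1$. There is a two-state, single-action MDP with mean rewards $1$ and $1-\delta$ such that, as $H\to\infty$, $U_H(s_0)$ tends to $V_{\max}$ if $\delta=0$ and to $1-\delta$ if $0<\delta\le1$. Consequently, $\liminf_{H\to\infty}R(n,H)\ge\gamma V_{\max}/2$ for every $n$.*

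The exact infinite-horizon robust value of this MDP is at least $(1-\delta)V_{\max}$. For $\gamma=0.99$ and small $\delta>0$, it is near $100$, while the surrogate tends to less than $1$.

## 7 Discussion and Limitations

On the class of Theorem 2, a different estimator improves the RPH exponent to $1/(m+2)$, and no estimator does better. When $\Lambda>1$, the exponential dependence on the horizon cannot be removed. For $\chi^2$ ambiguity it also survives every conservative tightening by finitely many smooth averages, whereas exact backups avoid it.

The constants in Theorems 1 and 3 can be small, and we do not claim that the RPH benchmarks are unstable. Our upper bound assumes a Lipschitz model, which differs from the smoothness assumption of RPH. Theorem 1 treats only $\chi^2$ ambiguity. For $p>2$ we have not determined the exact optimal base.

# Supplementary Material

## A One-Step Properties and Testing

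*Proof of Lemma 1.* Each $B(P,\cdot)$ is a minimum of linear forms $z\mapsto w\cdot z$, so it suffices to bound $\|w\|_1$.

For $\chi^2$, the weights are $w_i=P_i(1-\sqrt\rho\,u_i)$ with $\mathbb E_Pu=0$ and $\mathbb E_Pu^2\le1$. Cauchy–Schwarz gives $\|w\|_1\le\sqrt{1+\rho}$.

For TV and $W_1$, the vector $w$ is obtained from $P$ by moving an amount $t$ from a support point $j$ to another. Here $t\le\rho$ or $t\le\rho/d_{\min}$, respectively. Hence $\|w\|_1\le1+2[t-P_j]_+\le L$.

On two successors, $B=x+q(y-x)-c|y-x|$ for a coefficient $c$, and (3.2) is the identity $c=q+\kappa$. For $\chi^2$, take $q=\kappa/L$. Then $c=\sqrt{\rho q(1-q)}=\rho/(2L)=q+\kappa$, because $\rho=4\kappa(1+\kappa)$. For TV and $W_1$, take $q=q_{\min}$ if $\kappa>0$, and $q=0$ otherwise. □

The next lemma is Le Cam's two-point method.

**Lemma 4 (Testing).** *Fix an estimator and two MDPs whose targets differ by $\Delta$. Let $\mathrm{TV}$ and $\mathrm{KL}$ compare the laws of its transcript under the first and second MDP. Its error on one of them is at least $\Delta(1-\mathrm{TV})/2$, and hence at least $\Delta/4$ if $\mathrm{KL}\le1/2$.*

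*Suppose the MDPs differ only in some Bernoulli reward means, which lie in $[\beta,1-\beta]$ and differ by at most $\delta$. If the expected number of calls to these pairs under the first MDP is $n'$, then*

$$\mathrm{KL}\le n'\delta^2/(\beta(1-\beta)).$$

*Proof.* The two absolute errors sum to at least $\Delta$ on every transcript. Integrate against the minimum of the two laws, and use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The last claim follows from the chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. □

## B General Closed Forms

### B.1 Matched moments

*Proof of Lemma 2.* Let $x_j=-\cos(j\pi/p)$ for $0\le j\le p$. Lagrange interpolation gives coefficients $c_j$, of sign $(-1)^j$, such that

$$f(-L_p)=\sum_jc_jf(x_j)\qquad\text{whenever }\deg f\le p.$$

Taking $f=1$ gives $\sum_j c_j=1$. Taking $f(x)=T_p(-x)$, with $T_p$ the Chebyshev polynomial, gives $\sum_j|c_j|=T_p(L_p)=1+2\rho$. So the even-indexed coefficients sum to $1+\rho$ and the odd-indexed ones to $-\rho$.

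Give $Y$ mass $c_j/(1+\rho)$ at $x_j$ for even $j$. Give $Y'$ mass $|c_j|/(1+\rho)$ at $x_j$ for odd $j$, and mass $1/(1+\rho)$ at $-L_p$. The interpolation identity says that their moments agree. □

### B.2 Expansion at every small scale

*Proof of Lemma 3.* Let $W$ be the span of $\{\varphi(x)-\varphi(v):x\in[0,V_{\max}]\}$. Let $X$ consist of $0$, $v$, $V_{\max}$ and at most $k$ points whose vectors span $W$. We choose first a small $\eta\in(0,1)$ and then a small $g\in(0,1)$, and set

$$\theta=(\eta g)^p,\qquad\delta_0=\eta g.$$

**Values near $v$.** If $Z\sim Q(z)$, then $\|Z-v\|_p\le\|z\|_\infty+V_{\max}\eta g$. Condition (C1) gives $b(z)\le\mathbb EZ$. Together with (C2) and $\|Z-\mathbb EZ\|_p\le2\|Z-v\|_p$, this yields

$$|b(z)-v|\le(1+2C_0)(\|z\|_\infty+V_{\max}\eta g).\tag{B.1}$$

**A law with the same statistics.** The vector

$$e=\mathbb E\varphi(v+gY)-\mathbb E\varphi(v+gY')$$

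lies in $W$. By Lemma 2 and Taylor's theorem at $v$, it is $o(g^p)$ as $g\to0$. Expanding it in a fixed basis of $W$ chosen from the vectors $\varphi(x)-\varphi(v)$, $x\in X$, gives a signed measure $\nu$ on $X$. This measure has total mass zero, atoms of size $o(g^p)$, and $\int\varphi\,d\nu=e$.

For small $g$, the measure $\mu'=\theta\mu+(1-\theta)\nu$ is therefore positive at every point of $X$ and has mass $\theta$. The probability law

$$Q'=(1-\theta)\,\mathrm{Law}(v+gY')+\mu'$$

has the same minimum, maximum and $\varphi$-average as $Q(gy)$. By (C3), $b(gy)=\mathfrak B(Q')$.

The point mass $\langle v-L_pg\rangle$ has $\chi^2$ divergence exactly $\rho$ from $\mathrm{Law}(v+gY')$. By joint convexity, $(1-\theta)\langle v-L_pg\rangle+\mu'$ has divergence at most $\rho$ from $Q'$. Thus (C1) gives

$$b(gy)\le v-L_pg+\theta V_{\max}.\tag{B.2}$$

**Passing to scale $\delta$.** Let $0<\delta\le\delta_0$ and $J=\lceil g/\delta\rceil$, so that $g\le J\delta\le(1+\eta)g$. Every point of $[-g,g]$ is within $\delta$ of a sum of $J$ terms $\pm\delta$. Hence there is a path $z^0,\dots,z^J=gy$, with $\|z^0\|_\infty\le\delta$, in which every step changes every coordinate by $\pm\delta$.

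By (B.1), (B.2) and $\theta\le\eta g$,

$$b(z^0)-b(z^J)\ge(L_p-K\eta)g,$$

where $K$ depends only on $C_0$ and $V_{\max}$. Choose $\eta$ so that $(L_p-K\eta)/(1+\eta)\ge L'$. Then one of the $J$ steps lowers $b$ by at least $L'\delta$. Take its endpoints as $z,z'$.

The whole path has sup norm at most $3g$. For small $g$, all its laws are therefore supported in $[0,V_{\max}]$, and (B.1) gives the bounds by $\xi$. □

### B.3 The layered MDPs

*Proof of Theorem 1.* Put $r_0=(1-\gamma)v\in(0,1)$ and $\xi=\min\{r_0,1-r_0\}/4$. Apply Lemma 3 with $L'=\lambda/\gamma$. We build MDPs $\mathcal M_0$ and $\mathcal M_1$.

For each $x\in X$, create an absorbing state with reward $(1-\gamma)x$ and baseline $x$. Conditions (C1) and (C2) give $\mathfrak B(\langle x\rangle)=x$, so this state has value $x$ at every horizon. All other baselines are zero.

Set $\delta_1=\min\{\delta_0,\xi\}/\sqrt n$. Given $\delta_i\le\delta_0$, let $z,z'$ be the vectors that Lemma 3 supplies at scale $\delta_i$. Layer $i$ will have states $a_{ij},a_{ij}'$ for $1\le j\le N$, with the following values $U_t$ for all $t\ge i$.

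| State | Value in $\mathcal M_0$ | Value in $\mathcal M_1$ |
|---|---|---|
| $a_{ij}$ | $v+z_j$ | $v+z_j'$ |
| $a_{ij}'$ | $v+z_j'$ | $v+z_j$ |

In layer 1, every state moves to the absorbing state $v$. Its reward is Bernoulli, with mean equal to the tabulated value minus $\gamma v$. These means lie in $[2\xi,1-2\xi]$ and differ between the MDPs by $\delta_1$. They will be the only differences.

Suppose layer $i$ has been built. Let $\pi_i$ put mass $(1-\theta)w_j$ on $a_{ij}$ and spread mass $\theta$ uniformly over the absorbing states. Define $\pi_i'$ in the same way with $a_{ij}'$. From $\mathcal M_0$ to $\mathcal M_1$, the discounted backup under $\pi_i$ falls by

$$\delta_{i+1}:=\gamma(b(z)-b(z'))\ge\lambda\delta_i,$$

and the discounted backup under $\pi_i'$ rises by the same amount.

If $i+1=H$ or $\delta_{i+1}>\delta_0$, add a root with successor law $\pi_i$ and reward zero, and stop.

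Otherwise, the table for layer $i+1$ requires each value to fall or rise by exactly $\delta_{i+1}$. Give the falling states the law $\pi_i$ and the rising states the law $\pi_i'$. Choose each reward to produce the required value in $\mathcal M_0$. The same reward then produces the required value in $\mathcal M_1$. It is within $2\xi$ of $r_0$, so it lies in $[0,1]$.

If $H=1$, use any state of layer 1 as the root. In all cases there are at most $2NH+|X|\le(p+2)H+k+3$ states, and the targets differ by at least $\min\{\delta_0,\lambda^{H-1}\delta_1\}$. Lemma 4 with $\beta=2\xi$ gives $\mathrm{KL}\le1/2$, and the error bound follows.

The exact backup is 1-Lipschitz. By induction over the layers, the exact robust values differ by at most $\delta_1$. □

### B.4 A backup of higher order

*Proof of Proposition 1.* Unlabelled constants in this proof are absolute and positive.

**A steep convex polynomial.** Let $d=\lfloor(p-2)/6\rfloor+1\asymp p$. Define a polynomial $f$ of degree $d-1$ by $f(\cos t)=\sin(dt)/(d\sin t)$. Then $|f|\le1$ on $[-1,1]$ and $f(1)=1$. All its zeros lie in $(-1,1)$, so $f\ge1$ on $[1,\infty)$. Markov's inequality gives $|f'|\le d^2$ on $[-1,1]$. Thus the even polynomial $G=f^6\ge0$ satisfies

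$$G(x)\le\min\{1,(d^2(1-x))^{-3}\}\ \text{ on }[0,1),\qquad G\ge\tfrac1{64}\ \text{ on }[1-\tfrac1{2d^2},\infty).$$

Consequently, $\int_0^1G\asymp d^{-2}$ and $\int_0^1(1-x)G(x)\,dx\asymp d^{-4}$.

Let $u(x)$ be the multiple of $\int_0^x(x-t)G(t)\,dt$ with $u(1)=1$. It is even, convex and nonnegative, has degree at most $p$, and vanishes at zero. Moreover, $\tau:=u'(1)\asymp p^2$ and $u''\ge c\tau^2$ on $[1-c/\tau,\infty)$.

The convex function $F(y)=u(1+y/\tau)-1-y$ has $F(0)=F'(0)=0$ and $F''\ge c$ on $[-c,\infty)$. Hence $F(y)\ge c'y^2$ for $y\ge-2$. We claim that, for all $w\ge0$ and $y\in\mathbb R$,

$$(w-1)y-F(y)\le C(w-1)^2.$$

For $y\ge-2$, complete the square. For $y<-2$, the inequality $u\ge0$ bounds the left side by $1+wy\le1-2w\le(w-1)^2$. Substituting $x=1+y/\tau$ gives

$$wx\le w+\{u(x)-1+C(w-1)^2\}/\tau.\tag{B.3}$$

**The backup.** Let $\|W\|_u=\inf\{t>0:\mathbb Eu(W/t)\le1\}$ be the Luxemburg norm. It depends only on the first $p$ moments of $W$. Since $u\le1$ on $[-1,1]$, it is at most $\|W\|_\infty$. Since $u(x)$ is bounded by a $p$-dependent multiple of $x^2+x^p$, it is also at most $C_p\|W\|_p$.

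Let $w$ be a density with $\mathbb E(w-1)^2\le\rho$. Taking expectations in (B.3) gives $\mathbb E[wW]\le\bar L\|W\|_u$, where $\bar L=1+C_1\rho/p^2$. Define

$$\mathfrak B(Z)=\Big[\sup_{a\in\mathbb R}\{a-\bar L\|a-Z\|_u\}\Big]_+.$$

Taking $W=a-Z$ proves (C1), and taking $a=\mathbb EZ$ proves (C2). Condition (C3) holds with the first $p$ moments.

For any coupling of $Z$ and $Z'$, the triangle inequality gives

$$|\mathfrak B(Z)-\mathfrak B(Z')|\le\bar L\|Z-Z'\|_u.$$

This proves the Lipschitz claim. A maximal coupling also shows that changing the successor law by $e\le1$ in total variation changes the backup by at most $\bar LC_pV_{\max}e^{1/p}$.

Suppose $\gamma\bar L<1$, and estimate all mean rewards and successor laws with maximum error $e$. Running (3.1) on this empirical model has error $O(e^{1/p}/(1-\gamma\bar L))$ for every $H$. Uniform sampling with polynomially many calls makes its expectation at most $\varepsilon$. □

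## C Minimax Error

### C.1 Lower bound in Theorem 2

Put $g=1/(4L)$ and let $0<\delta\le g/\Gamma_H$. Use four states $\ell_\pm,h_\pm$, with root $\ell_+$. Any further states are absorbing and unreachable.

Under every action, $\ell_\pm$ and $h_\pm$ move to $\ell_\pm$ with probability $1-q$ and to $h_\mp$ with probability $q$. In $\mathcal M_0$, rewards are Bernoulli with mean $1/4$ at $\ell_\pm$ and $1/4+g$ at $h_\pm$. In $\mathcal M_1$, add $[\delta-\|a-a^\star\|_\infty]_+$ to the means at $\ell_+$ and $h_+$, for an action $a^\star$ chosen below. All means lie in $[1/4,3/4]$.

**Separation.** In $\mathcal M_1$, write $x_t=U_t(\ell_+)$ and $y_t=U_t(\ell_-)$. For $t\ge1$, both are at least $1/4$, and $h_+,h_-$ have values $x_t+g$ and $y_t+g$. If $0\le x_t-y_t\le g$, equation (3.2) gives

$$\begin{aligned}x_{t+1}&=\tfrac14+\delta+\gamma\{x_t-\kappa(y_t+g-x_t)\},\\ y_{t+1}&=\tfrac14+\gamma\{y_t-\kappa(x_t+g-y_t)\}.\end{aligned}$$

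There is no clipping, because $2\kappa g<1/4$. Subtracting gives

$$x_{t+1}-y_{t+1}=\delta+\Lambda(x_t-y_t).$$

Since $x_1-y_1=\delta$, induction yields $x_t-y_t=\delta\Gamma_t\le g$ for $t\le H$. Adding gives

$$x_{t+1}+y_{t+1}=\tfrac12+\delta+\gamma(x_t+y_t-2\kappa g),$$

so the sum is nondecreasing in $\delta$. The case $\delta=0$ describes $\mathcal M_0$. The two targets therefore differ by at least $\delta\Gamma_H/2$.

**Information.** The action cube contains at least $(4\delta)^{-m}$ disjoint open balls of radius $\delta$. Under $\mathcal M_0$, one of them receives at most $n(4\delta)^m$ calls in expectation. Let $a^\star$ be its center. Lemma 4 gives

$$\mathrm{KL}\le n(4\delta)^{m+2}/3.$$

Take $\delta=\min\{g/\Gamma_H,\ n^{-1/(m+2)}/4\}$. The error is then at least $\delta\Gamma_H/8$, which is the lower bound in (5.1).

For item 1, take $\delta=g/\Gamma_H$. The assumption on $n$ gives $\mathrm{KL}\le(1-\gamma)^2/(150L^2)$, and so $\mathrm{TV}\le(1-\gamma)g/4$. The estimator's two expectations differ by at most $g/4$, while the targets differ by at least $g/2$. One absolute bias is thus at least $g/8$. □

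### C.2 Upper bound in Theorem 2

**Changing the successor law.** Uniformly over $z\in[0,V_{\max}]^S$,

$$|B(P,z)-B(P',z)|\le C\,h(P,P').\tag{C.1}$$

For TV and $W_1$, we assert this only when every state in exactly one support has mass at least $q_{\min}$ there.

To prove it, note first that the means differ by at most $V_{\max}h(P,P')$. So do the standard deviations, because

$$\mathrm{sd}_P(z)=\min_{0\le a\le V_{\max}}\|\sqrt P\,(z-a)\|_2.$$

The other two penalties are bounded and depend on $P$ only through its support. Different supports force $h(P,P')\ge\sqrt{q_{\min}}$, which proves (C.1).

**The estimator.** For $m\ge1$, take a grid of $J=\lceil1/u_n\rceil^m$ actions such that every action is within $u_n$ of a grid point. For $m=0$, put $J=1$. Sample each state and grid action $N=\lfloor n/(|S|J)\rfloor$ times. Run (3.1) on the empirical model to obtain $\widehat U_t$. If $N=0$, then $|S|^2u_n$ is bounded below and the trivial error bound $V_{\max}$ suffices.

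Let $e$ be the sum of $u_n$, the largest error in an estimated mean reward, and the largest Hellinger error in an estimated successor law. Chernoff's bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ give

$$\mathbb P\big(|\widehat P_i^{1/2}-P_i^{1/2}|>t\big)\le2\exp(-Nt^2).$$

Hoeffding's inequality gives the same bound for mean rewards. A union bound and integration yield

$$\mathbb Ee\le u_n+C\sqrt{|S|\log(2|S|J)/N}\le C|S|^2u_n.$$

The support condition in (C.1) holds between two true laws, and between a true law and its empirical version. So the empirical and true Bellman operators differ by at most $Ce$ on $[0,V_{\max}]^S$. Applying Lemma 1 to the true operator gives

$$\|\widehat U_{t+1}-U_{t+1}\|_\infty\le Ce+\Lambda\|\widehat U_t-U_t\|_\infty.$$

Unrolling, and using the trivial bound $V_{\max}$, proves (5.1).

**Exact backups.** These are 1-Lipschitz in $z$, so item 2 needs only (C.1). For $\chi^2$, the dual formula (Iyengar, 2005; in this form, Shi et al., 2023) is

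$$\sigma_\rho(P,z)=\max_{\min z\le a\le\max z}B(P,\min\{z,a\}).$$

For $W_1$ with metric $d$, it is (Mohajerin Esfahani and Kuhn, 2018)

$$\sigma_\rho(P,z)=\sup_{a\ge0}\Big\{\mathbb E_{s\sim P}\min_{s'}\big(z(s')+a\,d(s,s')\big)-a\rho\Big\}.$$

TV is the case of the discrete metric. The transformed value vectors lie in $[0,V_{\max}]^S$. Each expression being maximized thus satisfies (C.1) uniformly in $a$, and so does the supremum. □

### C.3 Optimizing the horizon

*Proof of Corollary 1.* If $\Lambda\le1$, then $1\le\Gamma_H\le H$. The lower bound is immediate, and taking $H$ to be a large multiple of $\log n$ gives the upper bound.

If $\Lambda>1$, then $\Gamma_H\asymp\Lambda^H$. The decreasing term $\gamma^H$ and the increasing term $\Lambda^Hn^{-1/(m+2)}$ cross when $L^H=n^{1/(m+2)}$. Their common value is $n^{-\zeta^\star}$, and rounding $H$ changes only constants. □

## D Hardness on an Open Set

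*Proof of Theorem 3.* Here $\kappa>0$. Choose an integer $K\ge1$ so large that, with $T=K+4$,

$$\tau:=\kappa\gamma^4\Lambda^K/8\ge\lambda^T.$$

Put $g=1/(4L)$, $w=g/(2\Lambda^K)$, $G=\gamma^2\Lambda^K$ and $I=[0,w]$. For an integer $J$ chosen below, let $d_j=jw/J$ for $0\le j\le J$.

**The central MDP.** The MDP $\mathcal M^\star$ has $T$ layers in a cycle. Layer $i>1$ moves to layer $i-1$, and layer 1 moves to layer $T$. Mean rewards are $1/2$ unless listed.

| Layer | Transitions | Other mean rewards |
|---|---|---|
| $1$ | $\ell_\pm,h_\pm\to b_\pm$ | $1/2+g$ at $h_\pm$ |
| $2,\dots,K+1$ | $\ell_\pm,h_\pm\to(\ell_\pm,h_\mp)$ with probabilities $(1-q,q)$ | $1/2+g$ at $h_\pm$ |
| $K+2$ | $e_*\to\ell_-$; $e_j\to\ell_+$ | $1/2-Gd_j$ at $e_j$ |
| $K+3$ | $f_*\to e_*$; $f_j\to(e_*,e_j)$ with probabilities $(1-q,q)$ | none |
| $T$ | $b_-\to f_*$; $b_+\to f_j$ under action $j$ | $1/2+w/2$ at $b_+$ |

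Only $b_+$ has more than one action. All means lie in $(1/4,3/4)$.

**One cycle.** Suppose $b_+$ and $b_-$ have nonnegative values with difference $D\in I$. As in Appendix C.1, the values of $\ell_+$ and $\ell_-$ in layer $i\le K+1$ differ by $\gamma\Lambda^{i-1}D\le g/2$. The values of $e_j$ and $e_*$ then differ by $G(D-d_j)$, which is at most $g/2$ in absolute value.

No clipping occurs. At each random transition the successor values exceed $1/4$, while the term $\omega$ in (3.2) is at most $3/16$. After $T$ steps, the new difference between $b_+$ and $b_-$ is

$$F(D)=w/2-\gamma^2G\min_j\omega(D-d_j).$$

Choose $J$ so that $F(I)\subset[w/4,w/2]$. We can write $F=\max_j\min\{\alpha_j,\alpha_j'\}$, where the $\alpha_j$ are distinct parallel increasing lines and the $\alpha_j'$ are distinct parallel decreasing lines. All their slopes are at least $8\tau$ in absolute value.

For $1\le t\le T$, we also have $U_t(b_+)-U_t(b_-)=w/2$. This is immediate for $t\le2$. For $t\ge3$, symmetry makes the values of $\ell_+$ and $\ell_-$ equal in layer $K+1$, and $d_0=0$.

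**Nearby MDPs.** Perturb the rewards and probabilities while keeping the supports. The orderings in layers $2,\dots,K+1$ and the absence of clipping hold with margins uniform over $D\in I$. Also, $B$ commutes with adding constants.

Thus every $\mathcal M$ in a small neighborhood $\mathcal N$ has a return map $F_{\mathcal M}$ of the same max–min form, whose lines depend continuously on $\mathcal M$. Shrink $\mathcal N$ so that the following hold.

1. The set $F_{\mathcal M}(I)$ and the differences $U_t(b_+)-U_t(b_-)$, for $1\le t\le T$, lie in $[w/8,5w/8]$.
2. The slopes keep their signs, are uniformly bounded, and are at least $4\tau$ in absolute value.
3. Any two lines of the same family are at least a fixed positive distance apart throughout $I$.

By items 2 and 3, there is $\xi\in(0,w/8]$ such that, on any interval of length at most $\xi$, the graph of $F_{\mathcal M}$ meets at most one line of each family. It therefore has at most one kink there, and is affine on at least half of the interval. For every interval $I'\subset I$, it follows that

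$$|F_{\mathcal M}(I')|\ge2\tau\min\{|I'|,\xi\}.\tag{D.1}$$

**Changing one reward.** Put $\delta=\xi/\sqrt n$, and lower the mean reward at $b_-$ by $\theta\in[0,\delta]$. Write $H=t+(i_0-1)T$ with $1\le t\le T$. Let $D_i(\theta)$ be the difference between $b_+$ and $b_-$ at horizon $t+(i-1)T$. Then

$$D_1(\theta)=D_1(0)+\theta,\qquad D_{i+1}(\theta)=F_{\mathcal M}(D_i(\theta))+\theta,$$

and item 1 keeps all these values in $I$.

Let $R_i$ be the length of the interval $D_i([0,\delta])$. We have $R_1=\delta$, and (D.1) gives

$$R_{i+1}\ge2\tau\min\{R_i,\xi\}-\delta.$$

Since $\tau\ge1$ and $\delta\le\xi$, induction yields $R_i\ge\min\{\tau^{i-1}\delta,\xi\}$.

Some $\theta$ therefore changes $D_{i_0}$ by at least $R_{i_0}/2$. For this $\theta$, one of $U_H(b_+)$ and $U_H(b_-)$ changes by at least

$$R_{i_0}/4\ge(\xi/4)\min\{1,\lambda^{H-T}/\sqrt n\}.$$

For small $\mathcal N$, the altered mean stays in $[1/4,3/4]$, so $\mathrm{KL}\le16\xi^2/3\le1/2$. Lemma 4 completes the proof. □

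## E Collapse on Two States

*Proof of Proposition 2.* Let $h$ be absorbing with reward $1$. The root $s_0$ has Bernoulli reward with mean $1-\delta$. It moves to $h$ with probability $q$ and otherwise stays.

Put $M_t=U_t(h)$, which increases to $V_{\max}$, and $D_t=M_t-U_t(s_0)$. Equation (3.2), with clipping, gives

$$D_0=0,\qquad D_{t+1}=\delta+\gamma\min\{(1+\kappa)D_t,M_t\}.$$

If $\delta=0$, then $D_t=0$ for all $t$. If $\delta>0$, the sequence is nondecreasing and bounded, and its limit satisfies

$$D=\delta+\gamma\min\{(1+\kappa)D,V_{\max}\}.$$

The first branch would give $D\ge\delta+D$, which is impossible. Hence $D=\delta+\gamma V_{\max}$ and $U_H(s_0)\to1-\delta$.

The transcripts for parameters $0$ and $\delta$ have total variation distance at most $n\delta$. After padding with unreachable states, Lemma 4 gives

$$\liminf_{H\to\infty}R(n,H)\ge\gamma V_{\max}(1-n\delta)/2.$$

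Letting $\delta\to0$ proves the claim. □
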